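# Your Reward Noise is Secretly a Policy Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-perturbed-leader (FTPL) learns online by adding noise to the cumulative reward and calling a planner. With one Gumbel variable per expert, it is the Hedge algorithm. In this paper, we settle whether it can still match Hedge when the noise must be placed on the edges of a graph or the state-action pairs of a Markov decision process (MDP). Building on the duality between policy regularizers and reward adversaries, we prove that independent reward noise acts exactly as an adversary whose robust set has a random budget in each state. It follows that FTPL has regret $O(H^{3/2}\sqrt{T\log A})$ over $T$ episodes with horizon $H$ and $A$ actions. The best previous bound was $O(H^2\sqrt{T\log(SA)})$ for $S$ states. We give a matching lower bound for every reward-independent noise distribution, and more generally for randomized policy regularizers. Finally, we show that noise can reproduce the distribution of Hedge exactly if and only if the decision set is the vertex set of a product of simplices.

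## 1 Introduction

Optimizing a randomly perturbed reward is a basic tool in online learning (Kalai & Vempala, 2005; Neu & Bartók, 2016), adversarial MDPs (Even-Dar et al., 2009; Wang & Dong, 2020; Dai et al., 2022), and approximate sampling (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012). Its natural benchmark is Hedge (Freund & Schapire, 1997), and the question of when perturbed leaders can match Hedge goes back to the open problem of Kuzmin & Warmuth (2005).

For binary decision sets, Neu & Bartók (2016) matched the order of Hedge's worst-case regret. Their argument fails under stochastic transitions (Dai et al., 2022). There, the best bound for FTPL scales as $H^2\sqrt T$ (Wang & Dong, 2020). Entropy-regularized policies, the analogue of Hedge, attain $H^{3/2}\sqrt T$, and regularizing the occupancy measure attains $H\sqrt T$ (Zimin & Neu, 2013). Schlisselberg et al. (2026) recently named FTPL as a candidate for reaching this last rate.

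In this work, we approach the question through the adversarial view of regularization. Brekelmans et al. (2022) show that a policy regularizer amounts to an adversary who subtracts a perturbation $\Delta r$, chosen from a robust set, from the reward. For KL regularization, that set is given by $\sum_a\pi_0(a|s)e^{\beta\Delta r(s,a)}\le1$. We show that noise is an adversary of the same kind. For i.i.d. noise $\xi$ with a log-concave distribution function $G$, put $\phi(x)=-\log G(-x)$. Under mild regularity, every reward $\theta$ satisfies

$$
\mathbb E_\xi\max_\pi\langle\mu^\pi,\theta+\xi\rangle
=\mathbb E_b\max_\pi\ \inf_{\Delta r:\ \sum_a\phi(\Delta r(s,a))\le b_s\ \forall s}\langle\mu^\pi,\theta-\Delta r\rangle, \tag{1}
$$

where $\mu^\pi$ is the occupancy measure and the budgets $b_s$ are independent standard exponential variables.

Write $\Phi(\theta)$ for either side of Eq. (1). Because the law of the budgets does not involve $\theta$, we can compare two rewards at the same budget. For Gumbel noise of scale $1/\beta$ in an episodic MDP, this gives

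$$
\Phi(\theta+r)-\Phi(\theta)\le\frac1\beta\log\mathbb E\,e^{\beta r(\tau)}, \tag{2}
$$

where $r(\tau)$ is the return along the trajectory that FTPL generates at $\theta$. The potential of Hedge satisfies Eq. (2) with equality, and its usual regret bounds need only the inequality.

Table 1 places our results next to earlier ones. Our contributions are as follows.

- We prove an exact representation of FTPL as a mixture of regularized policies, in both episodic and discounted MDPs (Thm. 1).
- We deduce regret $O(H^{3/2}\sqrt{T\log A})$. When returns lie in $[0,1]$, the regret is at most $\sqrt{HT\ln(2A)}$, which is minimax optimal in $H$, $A$ and $T$ (Thm. 2).
- We show that $H^{3/2}\sqrt{T\log A}$ is the exact rate of FTPL, up to a universal constant (Thm. 3).
- We classify all finite decision sets on which some noise, however correlated, simulates Hedge exactly (Thm. 4).

| | Neu & Bartók (2016) | Wang & Dong (2020) | This paper |
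|---|---|---|---|
| Stochastic transitions | ✗ | ✓ | ✓ |
| Regret of FTPL | $H^{3/2}\sqrt{T\log(SA)}$ | $H^2\sqrt{T\log(SA)}$ | $H^{3/2}\sqrt{T\log A}$ |
| Matching lower bound for all noise laws | ✗ | ✗ | ✓ |
| Exact simulation characterized | ✗ | ✗ | ✓ |

*Table 1: Full-information results for perturbed leaders with known transitions.*

## 2 Preliminaries

In this section, we fix the MDP model and the two families of learners that we compare.

**Notation.** States and actions form finite sets $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A\ge2$. We write $\Delta^A$ for the simplex over actions and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product.

### 2.1 Episodic and Discounted MDPs

An MDP has an initial distribution $\nu_0$ and a substochastic kernel $P(s'|s,a)$, whose missing mass ends the episode. In an *episodic* MDP, the states form $H$ layers that are visited in order. In a *discounted* MDP, each row of $P$ sums to $\gamma<1$, and we put $H=1/(1-\gamma)$.

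For a Markov policy $\pi$, let $P^\pi$ be its state transition matrix and $\mu^\pi(s,a)$ the expected number of visits to $(s,a)$. The total mass of $\mu^\pi$ is $H$. For a trajectory $\tau$, let $r(\tau)$ be the sum of $r$ along it, so that $\mathbb E^\pi r(\tau)=\langle\mu^\pi,r\rangle$.

### 2.2 Perturbed and Regularized Leaders

The MDP is known, and rewards $r_1,\dots,r_T\in[-1,1]^{\mathcal S\times\mathcal A}$ are fixed in advance. In round $t$, the learner plays a policy with occupancy $\mu_t$ and then observes $r_t$. With $R_t=r_1+\dots+r_t$,

$$
\mathrm{Reg}=\max_\pi\langle\mu^\pi,R_T\rangle-\sum_{t=1}^T\mathbb E\langle\mu_t,r_t\rangle .
$$

FTPL draws noise $\xi_t\in\mathbb R^{\mathcal S\times\mathcal A}$ and plays an optimal policy for $R_{t-1}+\xi_t$.

A *policy-regularized leader* draws proper lower semicontinuous functions $\Omega_{t,s}:\Delta^A\to\mathbb R\cup\{\infty\}$ and plays any maximizer of

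$$
\langle\mu^\pi,R_{t-1}\rangle-\Omega_t(\pi),\qquad \Omega_t(\pi)=\sum_s\mu^\pi(s)\,\Omega_{t,s}(\pi(\cdot|s)). \tag{3}
$$

The law of $\Omega_t$ may depend on the MDP, $t$ and $T$, and may correlate the states arbitrarily. It may not depend on the rewards. FTPL is the special case $\Omega_{t,s}(p)=-\langle p,\xi_t(s,\cdot)\rangle$.

## 3 Adversarial Interpretation of Noise

In this section, we attach a robust set to each noise distribution and show that it describes FTPL exactly. We then use its shape to determine the regret. Sec. 3.5 treats the converse question of when regularization can be replaced by noise.

### 3.1 Robust Set of a Noise Distribution

Call a noise distribution *regular* if it has a finite mean, a positive continuous density on $\mathbb R$, and a log-concave distribution function $G$. Then $\phi(x)=-\log G(-x)$ is a convex, increasing $C^1$ bijection from $\mathbb R$ to $(0,\infty)$, with $\phi'>0$. For a budget $b>0$, define the robust set and its regularizer by

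$$
\mathcal R(b)=\Big\{\Delta r\in\mathbb R^{\mathcal A}:\ \sum_a\phi(\Delta r_a)\le b\Big\},\qquad
\Omega_b(p)=\sup_{\Delta r\in\mathcal R(b)}\langle p,\Delta r\rangle .
$$

**Proposition 1.** *For $Q\in\mathbb R^{\mathcal A}$, let $F_b(Q)$ be the unique number $V$ with $\sum_a\phi(Q_a-V)=b$, and let $\Delta r=Q-F_b(Q)\mathbf 1$. Then*

$$
\max_{p\in\Delta^A}\ \langle p,Q\rangle-\Omega_b(p)=F_b(Q).
$$

*The unique maximizer is $p_a\propto\phi'(\Delta r_a)$, and $\Delta r$ is a worst-case perturbation for it.*

*Proof.* Since $\Delta r\in\mathcal R(b)$, we have $\Omega_b(p)\ge\langle p,Q\rangle-F_b(Q)$. Equality holds exactly when $p$ is an outer normal to the convex set $\mathcal R(b)$ at $\Delta r$. These normals are the nonnegative multiples of $(\phi'(\Delta r_a))_a$. ∎

The map $F_b$ is monotone and commutes with adding constants. Given budgets $b=(b_s)$, the equation

$$
V(s)=F_{b_s}\big((\theta+PV)(s,\cdot)\big) \tag{4}
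$$

therefore has a unique solution $V^b_\theta$, by backward induction or contraction. Let $\pi^b_\theta$ use the maximizer of Prop. 1 in each state.

As in Brekelmans et al. (2022), the worst-case perturbation is the advantage $\Delta r=\theta+PV^b_\theta-V^b_\theta$. It makes the agent indifferent, since $\langle\mu^\pi,\theta-\Delta r\rangle=\langle\nu_0,V^b_\theta\rangle$ for every $\pi$. Together with Prop. 1, this shows that $\pi^b_\theta$ solves the game in Eq. (1) at budget $b$, with value $\langle\nu_0,V^b_\theta\rangle$.

| Noise of scale $1/\beta$ | $\phi(x)$ | Lipschitz constant $\eta$ of $\log\phi'$ |
|---|---|---|
| Gumbel | $e^{\beta x}$ | $\beta$ |
| Logistic | $\log(1+e^{\beta x})$ | $\beta$ |
| Laplace | $-\log(1-\tfrac12e^{\beta x})$ for $x\le0$; $\ \beta x+\log2$ for $x\ge0$ | $2\beta$ |

*Table 2: Robust set constraints for three noise distributions.*

**Gumbel noise.** In this case $\Omega_b(p)=\frac1\beta\big(\sum_ap_a\log p_a+\log b\big)$. Hence $\pi^b_\theta$ is the maximum entropy policy for $\theta$ with an extra reward $-\frac1\beta\log b_s$ in each state.

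### 3.2 Noise = Adversary with a Random Budget

The following theorem proves Eq. (1), and also identifies the policy that FTPL plays.

**Theorem 1.** *Fix a reward $\theta$ in an episodic or discounted MDP, and let $\xi$ have i.i.d. regular entries. Let $W$ be the optimal value function for $\theta+\xi$, let $d$ be its greedy policy, and define*

$$
b_s=\sum_a\phi\big(\theta(s,a)+PW(s,a)-W(s)\big).
$$

*Then $d$ is almost surely unique, $W=V^b_\theta$, and:*

1. *The budgets $b_s$ are independent standard exponential variables.*
2. *$\mathbb E[\mu^d\mid b]$ is the occupancy measure of $\pi^b_\theta$.*
3. *In an episodic MDP, the actions $d(s)$ are independent given $b$, with laws $\pi^b_\theta(\cdot|s)$. Thus $d$ and $\pi^b_\theta$ generate the same law of trajectories.*

App. A contains the proof. It computes the density of $W$ and recognizes in it the Jacobian of the map from values to budgets.

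### 3.3 Regret: Upper Bound

The stability of $\pi^b_\theta$ depends on how sharply the boundary of the robust set bends. The next proposition places a translated KL robust set inside $\mathcal R(b)$, touching it at the worst-case perturbation.

**Proposition 2.** *Suppose that $\log\phi'$ is $\eta$-Lipschitz. With $\Delta r$ and $p$ as in Prop. 1,*

$$
\Delta r+\Big\{w:\ \sum_ap_ae^{\eta w_a}\le1\Big\}\subseteq\mathcal R(b). \tag{5}
$$

*Consequently, for all budgets $b$ and rewards $\theta,r$,*

$$
\langle\nu_0,V^b_{\theta+r}-V^b_\theta\rangle\le\frac1\eta\log\mathbb E^{\pi^b_\theta}e^{\eta r(\tau)}. \tag{6}
$$

*In the discounted case, we assume $\|r\|_\infty\le1$ and $\eta H\le\frac12$.*

Averaging over the budgets gives Eq. (2) and the following bounds. Both results are proved in App. B.

**Theorem 2.** *Run FTPL with i.i.d. noise from Table 2. In an episodic MDP, with $\tau_t$ the trajectory of round $t$,*

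$$
\mathrm{Reg}\le\frac{2H\ln(2A)}\beta+\sum_{t=1}^T\frac1\eta\log\mathbb E\,e^{\eta(r_t(\tau_t)-\mathbb E r_t(\tau_t))}. \tag{7}
$$

*In particular, suppose that each $r_t$ has returns in an interval of length $B$. Then Gumbel noise with $\beta=\frac4B\sqrt{H\ln(2A)/T}$ gives*

$$
\mathrm{Reg}\le B\sqrt{HT\ln(2A)}.
$$

*In a discounted MDP with $\eta H\le\frac12$, we have $\mathrm{Reg}\le2H\ln(2SA)/\beta+2\eta H^2T$.*

Taking $B=2H$ gives the rate $H^{3/2}\sqrt{T\log A}$.

For $B=1$, no algorithm has a better rate in terms of $H$, $A$ and $T$. An $A$-ary tree of depth $H$ is an experts problem with $A^H$ experts, whose minimax regret is $\Omega(\sqrt{HT\log A})$ for large $T$ (Cesa-Bianchi & Lugosi, 2006; see also Ji et al., 2023).

### 3.4 Regret: Lower Bound

Could noise that is correlated across states, or tailored to the MDP, improve on Thm. 2? We rule this out for the whole class in Eq. (3).

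**Theorem 3.** *For all $H,A\ge2$, there is an episodic MDP with $\mathrm{poly}(H,A)$ states such that, for every $T\ge13H^3\log_2A$, every policy-regularized leader has*

$$
\mathrm{Reg}\ge2^{-10}\sqrt{\lfloor H/2\rfloor^3\,\lfloor\log_2A\rfloor\,T}
$$

*on some reward sequence. In particular, this holds for FTPL with any sequence of noise distributions.*

The proof is in App. C. A learner with regret $\rho$ must regularize by only about $\rho/H$ in a typical layer. The rewards can then make one decision in that layer determine the return of half the episode, and the learner follows the leader too closely there.

On the same MDP, occupancy regularization has regret $O(H\sqrt{T\log(HA)})$ (Zimin & Neu, 2013). The extra $\sqrt H$ is therefore a cost of regularizing state by state.

### 3.5 Exact Simulation of Hedge

Thm. 1 represents noise as a *mixture* of regularized policies. We now ask whether a better choice of noise can remove the mixture.

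Let $\mathcal X\subset\mathbb R^d$ be finite, such as the incidence vectors of the paths in a graph. Say that a random vector $\xi\in\mathbb R^d$ *simulates Hedge* if, under some tie-breaking rule,

$$
\Pr\Big(\arg\max_{x\in\mathcal X}\langle\theta+\xi,x\rangle=v\Big)=\frac{e^{\langle\theta,v\rangle}}{\sum_{x\in\mathcal X}e^{\langle\theta,x\rangle}}
\qquad\text{for all }\theta\in\mathbb R^d,\ v\in\mathcal X. \tag{8}
$$

In a deterministic episodic MDP with a fixed initial state, the right side is the trajectory law of the maximum entropy policy.

**Theorem 4.** *Some random vector simulates Hedge on $\mathcal X$ if and only if $\mathcal X$ is affinely isomorphic to the vertex set of a product of simplices.*

The proof, in App. D, makes no assumption of independence, symmetry or moments. Thus the classical Gumbel-max trick, applied separately to independent choices, already covers every decision set on which exact simulation is possible.

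## 4 Examples

### 4.1 Random Budgets in Two Steps

Let $H=A=2$, and let the two first actions lead to different states. The first of them has reward $x$, and all other rewards are zero. Under standard Gumbel noise, Thm. 1 gives the two successor states the values $\log(2/b_1)$ and $\log(2/b_2)$. Since $b_2/(b_1+b_2)$ is uniform, FTPL takes the first action with probability

$$
\int_0^1\frac{ue^x}{ue^x+1-u}\,du=\frac{e^x(e^x-1-x)}{(e^x-1)^2}.
$$

This is Hedge with a uniformly random prior. Its slope at $x=0$ is $1/6$, below the slope $1/4$ of Hedge, as Eq. (2) requires.

### 4.2 Where Exact Simulation Fails

A product of simplices with $n_1,\dots,n_m$ vertices has $\prod_in_i$ vertices and dimension $\sum_i(n_i-1)$.

**Shortest paths.** Join a source to a middle node by two edges, the middle node to a sink by two edges, and the source to the sink by one edge. The five paths span three dimensions. A product with five vertices has dimension four, so no edge noise simulates Hedge on this graph.

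**Sequential setting.** Take $H=3$ and $A=2$, with the state recording the previous action. The eight trajectories span five dimensions. A product with eight vertices has dimension three, four or seven, so no reward noise reproduces the maximum entropy policy for all rewards.

## 5 Discussion

### 5.1 Comparison with Other Accounts of Noise

Hofbauer & Sandholm (2002) and Abernethy et al. (2014) show that the mean play of FTPL maximizes a regularized objective. Their regularizer is defined implicitly on the whole decision set, so it does not come with a Bellman equation. Conditioning on the budgets gives explicit regularizers in each state, and this is what saves the factor $\sqrt H$.

Rust (1987) obtains the soft Bellman equation from Gumbel shocks that are revealed one step at a time. The FTPL planner sees every shock in advance, and Thm. 1 shows that the random budgets account exactly for this foresight. A one-step equation resembling that of Prop. 1 appears in the marginal distribution model of Natarajan et al. (2009), who optimize over couplings of the noise.

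The passage between robust sets and regularizers, and the indifference condition, come from Ortega & Lee (2014), Derman et al. (2021) and Brekelmans et al. (2022). Prop. 1 is an instance of their duality. In perturb-and-MAP sampling, low-dimensional noise is used to approximate a Gibbs distribution (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012), and Thm. 4 determines when it can be exact.

### 5.2 Related Algorithms

Li & Tsuchiya (2026) use regularized $Q$-functions to control the stability of policy optimization jointly across states. Prop. 2 is a joint bound of this kind, and Thm. 1 makes it available to FTPL.

Schlisselberg et al. (2026) ask for a downstream-dependent method with regret $\tilde O(H\sqrt T)$. Thm. 3 excludes FTPL with reward-independent noise as a solution. Its use of one reward sequence to punish strong regularization and another to punish weak regularization follows the lower bound for Hedge by Audibert et al. (2014).

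Our results have three limits:

- Thm. 2 covers the Laplace noise used by Dai et al. (2022), but not one-sided exponential or Gaussian noise.
- Thm. 3 does not cover noise adapted to past rewards, which without further restrictions can imitate any algorithm.
- Thm. 4 concerns the full distribution of Hedge and does not classify when only its mean can be matched.

## 6 Conclusion

In this work, we showed that planning with independent reward noise is the same as planning against an adversary with an exponential budget in each state. The shape of the resulting robust set gives FTPL the potential inequality of Hedge, and the resulting regret $H^{3/2}\sqrt{T\log A}$ cannot be improved by any reward-independent noise. Perturbed leaders thus match Hedge in worst-case regret, but match it in distribution only on products of simplices.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
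- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- R. Brekelmans, T. Genewein, J. Grau-Moya, G. Delétang, M. Kunesch, S. Legg, P. Ortega. Your policy regularizer is secretly an adversary. *TMLR*, 2022.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS, 2022.
- E. Derman, M. Geist, S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. NeurIPS, 2021.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML, 2012.
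- J. Hofbauer, W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 2002.
- K. Ji, Q. Zhao, J. He, W. Zhang, Q. Gu. Horizon-free reinforcement learning in adversarial linear mixture MDPs. arXiv:2305.08359, 2023.
- V. Kaibel, M. Wolff. Simple 0/1-polytopes. *European J. Combin.*, 2000.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- D. Kuzmin, M. Warmuth. Optimum follow the leader algorithm. COLT (open problem), 2005.
- M. Li, T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- K. Natarajan, M. Song, C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 2009.
- G. Neu, G. Bartók. Importance weighting without importance weights. *JMLR*, 2016.
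- L. Nilsson, M. Passare. Mellin transforms of multivariate rational functions. *J. Geom. Anal.*, 2013.
- P. Ortega, D. Lee. An adversarial interpretation of information-theoretic bounded rationality. AAAI, 2014.
- G. Papandreou, A. Yuille. Perturb-and-MAP random fields. ICCV, 2011.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- J. Rust. Optimal replacement of GMC bus engines. *Econometrica*, 1987.
- O. Schlisselberg, A. Cohen, Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
- Y. Wang, K. Dong. Refined analysis of FPL for adversarial Markov decision processes. arXiv:2008.09251, 2020.
- A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

# Appendix

## A Proof of Thm. 1: Random Budgets

For $V\in\mathbb R^{\mathcal S}$, define $\Delta r_V(s,a)=\theta(s,a)+PV(s,a)-V(s)$ and

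$$
\Psi_s(V)=\sum_a\phi(\Delta r_V(s,a)),\qquad
w_s=\sum_a\phi'(\Delta r_V(s,a)),\qquad
p(a|s)=\frac{\phi'(\Delta r_V(s,a))}{w_s}.
$$

Every $P^\pi$ has spectral radius below one, so $\det(I-P^\pi)>0$.

**From values to budgets.** The equation $\Psi(V)=b$ is Eq. (4). Hence $\Psi$ is a bijection from $\mathbb R^{\mathcal S}$ to $(0,\infty)^{\mathcal S}$, with inverse $b\mapsto V^b_\theta$, and $p=\pi^b_\theta$. Its Jacobian is $-\operatorname{diag}(w)(I-P^p)$, which is invertible. Thus $\Psi$ is a diffeomorphism. If $b$ has independent standard exponential entries, then $V^b_\theta$ has density

$$
f(V)=\det(I-P^p)\prod_sw_s\,e^{-\Psi_s(V)}. \tag{9}
$$

**Density of the perturbed value.** Fix a deterministic policy $\sigma$, and let $W^\sigma$ be its value under $\theta+\xi$. The condition $W^\sigma=V$ means that $\xi(s,\sigma(s))=-\Delta r_V(s,\sigma(s))$ for all $s$. This is an affine change of variables with determinant $\det(I-P^\sigma)$.

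Given $W^\sigma=V$, the policy $\sigma$ is the unique greedy optimal policy exactly when $\xi(s,a)<-\Delta r_V(s,a)$ for all $s$ and all $a\ne\sigma(s)$. These noise entries are independent of $W^\sigma$. Since $G(-x)=e^{-\phi(x)}$ and $G'(-x)=\phi'(x)e^{-\phi(x)}$, the density of $W$ on this event is

$$
f_\sigma(V)=\det(I-P^\sigma)\prod_sp(\sigma(s)|s)\,w_s\,e^{-\Psi_s(V)}.
$$

The determinant is linear in each row, and row $s$ of $I-P^\sigma$ depends only on $\sigma(s)$. Therefore

$$
\sum_\sigma\det(I-P^\sigma)\prod_sp(\sigma(s)|s)=\det(I-P^p),
$$

and so $\sum_\sigma f_\sigma=f$. The events for different $\sigma$ are disjoint and $f$ integrates to one. Hence $d$ is almost surely unique and $W$ has density $f$. Since $b=\Psi(W)$, this proves claim 1 and $W=V^b_\theta$.

**Conditional law of the policy.** Dividing $f_\sigma$ by $f$ gives

$$
\Pr(d=\sigma\mid b)=\frac{\det(I-P^\sigma)}{\det(I-P^p)}\prod_sp(\sigma(s)|s). \tag{10}
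$$

In an episodic MDP both determinants equal one, and no state is visited twice. This proves claim 3.

For claim 2, let $D_s(\pi)$ be the determinant of $I-P^\pi$ with row $s$ replaced by $\nu_0^\top$. Cramer's rule gives

$$
\mu^\pi(s,a)=\pi(a|s)\,D_s(\pi)/\det(I-P^\pi).
$$

The quantity $D_s(\sigma)$ does not depend on $\sigma(s)$ and is linear in each other row. Averaging under Eq. (10) therefore gives

$$
\mathbb E[\mu^d(s,a)\mid b]=p(a|s)\,D_s(p)/\det(I-P^p)=\mu^p(s,a).\qquad∎
$$

## B Regret Upper Bounds

### B.1 Proof of Prop. 2: An Inscribed KL Robust Set

The Lipschitz condition gives $\phi'(x+u)\le\phi'(x)e^{\eta u}$ for $u\ge0$, and the reverse inequality for $u\le0$. Integrating from $0$ to $w$, for either sign of $w$,

$$
\phi(x+w)-\phi(x)\le\phi'(x)\,\frac{e^{\eta w}-1}\eta .
$$

Sum this over actions with $x=\Delta r_a$ and $w=w_a$. Since $p_a\propto\phi'(\Delta r_a)$, we obtain Eq. (5).

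Note that $F_b(Q)$ is the least $V$ with $Q-V\mathbf 1\in\mathcal R(b)$. For $y\in\mathbb R^{\mathcal A}$, apply Eq. (5) to $w=y-\big(\frac1\eta\log\sum_ap_ae^{\eta y_a}\big)\mathbf 1$. This yields

$$
F_b(Q+y)\le F_b(Q)+\frac1\eta\log\sum_ap_ae^{\eta y_a}. \tag{11}
$$

Now write $V=V^b_\theta$ and $\pi=\pi^b_\theta$, and let $U(s)=\frac1\eta\log\mathbb E^\pi_s e^{\eta r(\tau)}$ for trajectories started at $s$. This is finite in the discounted case because $\gamma e^\eta<1$. Give the terminal state $U=0$. By Eq. (11) and then Jensen's inequality over the next state,

$$
F_{b_s}\big((\theta+r+P(V+U))(s,\cdot)\big)
\le V(s)+\frac1\eta\log\sum_a\pi(a|s)e^{\eta(r+PU)(s,a)}
\le V(s)+U(s).
$$

The Bellman operator for $\theta+r$ is monotone and its iterates converge to $V^b_{\theta+r}$. Hence $V^b_{\theta+r}\le V+U$. Jensen's inequality over $\nu_0$ gives Eq. (6). ∎

### B.2 Proof of Thm. 2

Adding a constant to all noise entries changes neither the policy nor $\eta$, so we center the noise. Then $\Phi(\theta)\ge\max_\pi\langle\mu^\pi,\theta\rangle$, and

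$$
\mathrm{Reg}\le\Phi(0)+\sum_t\big(\Phi(R_t)-\Phi(R_{t-1})-\mathbb E\langle\mu_t,r_t\rangle\big). \tag{12}
$$

By Thm. 1, $\Phi(\theta)=\mathbb E_b\langle\nu_0,V^b_\theta\rangle$, with the same law of $b$ for every $\theta$. Prop. 2 thus gives

$$
\Phi(R_t)-\Phi(R_{t-1})\le\mathbb E_b\,\frac1\eta\log\mathbb E^{\pi^b_{R_{t-1}}}e^{\eta r_t(\tau)}. \tag{13}
$$

For centered Gumbel, logistic and Laplace noise, $\mathbb Ee^{\beta\xi(s,a)/2}$ is at most $\sqrt\pi$, $\pi/2$ and $4/3$, respectively. Each is below $2$.

**Episodic case.** Let $W$ be the optimal value for the reward $\xi$. Bound the maximum over actions by a sum, and use the independence of $\xi(s,\cdot)$ from later layers together with Jensen's inequality:

$$
\mathbb Ee^{\beta W(s)/2}\le2A\max_{s'\text{ in the next layer}}\mathbb Ee^{\beta W(s')/2}.
$$

Hence $\Phi(0)\le2H\ln(2A)/\beta$.

Next, move $\mathbb E_b$ inside the logarithm in Eq. (13) and apply claim 3 of Thm. 1. This proves Eq. (2), with $\eta$ in place of $\beta$, and Eq. (12) then gives Eq. (7). By Hoeffding's lemma, each summand in Eq. (7) is at most $\eta B^2/8$. Substituting $\beta$ gives the stated bound.

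**Discounted case.** Here $\Phi(0)\le H\,\mathbb E\max_{s,a}\xi(s,a)\le2H\ln(2SA)/\beta$. The episode length $L$ is geometric with mean $H$, so $\mathbb EL^j\le j!\,H^j$. Using $\log u\le u-1$ and $|r_t(\tau)|\le L$, every policy satisfies

$$
\frac1\eta\log\mathbb E^\pi e^{\eta r_t(\tau)}
\le\langle\mu^\pi,r_t\rangle+\frac1\eta\sum_{j\ge2}(\eta H)^j
\le\langle\mu^\pi,r_t\rangle+2\eta H^2 .
$$

Combine this with Eqs. (12)–(13) and claim 2 of Thm. 1. ∎

## C Proof of Thm. 3: Regret Lower Bound

**The MDP.** Let $K=\lfloor H/2\rfloor$ and $D=\lfloor\log_2A\rfloor$. Choose an integer $N=O(H^3\log(HA))$ with $N\ge2^{15}H^3\ln(2NA^2)$. Actions are residues modulo $A$. An episode draws independent uniform indices $I_0,\dots,I_H\in\{1,\dots,N\}$, and the state in layer $h$ is $(I_{h-1},a_{h-1},I_h)$, with $a_0=0$. There are at most $HN^2A$ states.

The rewards use independent uniform residues $m_h(i)$, which we call masks. Define the *label* $z_h=a_h-m_h(I_h)$ and the rewards

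$$
v_k=-\sum_{h>k}\mathbb 1\{z_h\ne z_{h-1}\},\qquad v_{k,z}=v_k-\mathbb 1\{z_k\ne z\}.
$$

Each indicator is charged in the latest layer that it involves, where it is a function of the state and action. Both rewards have entries in $\{-1,0\}$ and optimal value $0$.

**Setup.** Suppose for contradiction that the regret is at most $\rho=2^{-10}\sqrt{K^3DT}$ on every reward sequence. Our assumption on $T$ gives $T\ge100K^3D$. Put

$$
\Lambda=\lceil64\rho\rceil\le128\rho\le T/8,\qquad \mathcal W=\{\Lambda+1,\dots,T-\Lambda\}.
$$

Let $\Phi_t(\theta)=\max_\pi\langle\mu^\pi,\theta\rangle-\Omega_t(\pi)$. Add a constant to the first-layer regularizers so that $\Phi_t(0)=0$, which makes $\Omega_t\ge0$. Optimality of the learner's policy implies, for every $v$,

$$
\langle\mu_t,v\rangle\le\Phi_t(R_{t-1}+v)-\Phi_t(R_{t-1}). \tag{14}
$$

Define the free and pinned values

$$
J_{t,k}=\Phi_t(\Lambda v_k),\qquad J_{t,k}(z)=\Phi_t(\Lambda v_{k,z}),
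$$

which satisfy $J_{t,k}(z)\le J_{t,k}\le0$. Let $j_{t,k}=\mathbb EJ_{t,k}(z)$, where the expectation is over $\Omega_t$ and the masks. This does not depend on $z$, since adding a constant to all masks shifts all labels.

**Step 1: The total regularization is small.** Fix the masks and let $v=v_{k,z}$. Consider the sequence with reward $v$ in rounds $t_0+1,\dots,t_0+\Lambda$ and zero otherwise. By Eq. (14),

$$
\rho\ge\sum_{\ell=0}^{\Lambda-1}\mathbb E\big[\Phi_{t_0+\ell+1}(\ell v)-\Phi_{t_0+\ell+1}((\ell+1)v)\big].
$$

All summands are nonnegative, and the law of $\Phi_t$ is the same for every $t_0$. Sum over $t_0=0,\dots,T-\Lambda$ and keep only the rounds in $\mathcal W$. Each such round occurs with every $\ell$, so its terms telescope. Averaging over the masks,

$$
\sum_{t\in\mathcal W}(-j_{t,k})\le T\rho\qquad\text{for every }k. \tag{15}
$$

**Step 2: Pinning a typical layer is cheap.** Fix $t$, $k\le K$ and $\Omega_t$. Let $Y(i,a;z)$ be the optimal regularized value of layers $k+1,\dots,H$ under the reward $\Lambda v_{k+1,z}$, given $(I_k,a_k)=(i,a)$. Backward induction gives

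$$
J_{t,k+1}(z)=\max_\pi\mathbb E^\pi\Big[Y(I_k,a_k;z)-\sum_{h\le k}\Omega_{t,s_h}(\pi(\cdot|s_h))\Big].
$$

The same formula with $z_k$ in place of $z$ gives $J_{t,k}$. Indeed, the state in layer $k+1$ determines $z_k$, and the rewards in later layers do not depend on $z$. This is the only step that uses the per-state form of the regularizer. It follows that

$$
J_{t,k}-J_{t,k+1}(z)\le\max_{i,a,z'}\big(Y(i,a;z')-Y(i,a;z)\big).
$$

By the shift symmetry, the mean of $Y(i,a;z)$ over the masks does not depend on $z$. The variable $Y$ depends on at most $HN$ masks. Changing one mask $m_h(i')$ changes at most two penalties, and only on the event $I_h=i'$, which has probability $1/N$ under every policy. So $Y$ changes by at most $2\Lambda/N$.

A function of independent variables with bounded differences $c_i$ is sub-Gaussian with variance proxy $\frac14\sum_ic_i^2$ (McDiarmid, 1989). Here the proxy is at most $H\Lambda^2/N$. The sub-Gaussian maximal inequality over the $NA^2$ triples gives

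$$
\mathbb EJ_{t,k}-j_{t,k+1}\le2\Lambda\sqrt{2H\ln(2NA^2)/N}\le\rho/K .
$$

Now telescope over $k$, and use $j_{t,K+1}\le0$ and Eq. (15):

$$
\frac1K\sum_{k=1}^K\sum_{t\in\mathcal W}\big(\mathbb EJ_{t,k}-j_{t,k}\big)
\le\sum_{t\in\mathcal W}\frac{-j_{t,1}+\rho}K\le\frac{2T\rho}K. \tag{16}
$$

**Step 3: The learner follows the leading label.** Let $x$ be a function of the label with $\max x=x(z^*)=M=-\min x$. Let $y$ pay $x(z_h)$ in each of the last $K$ layers. Suppose that $R_{t-1}=\Lambda v_k+\lambda y$, with $k\le K$ and $\lambda>0$.

Take a policy $\pi'$ that attains $J_{t,k}(z^*)$, and put $q=-J_{t,k}(z^*)/\Lambda$. Since $\Omega_t\ge0$, this policy incurs a penalty with probability at most $q$. Without a penalty, all labels from layer $k$ on equal $z^*$. Hence $\langle\mu^{\pi'},y\rangle\ge KM(1-2q)$, and

$$
\Phi_t(R_{t-1})\ge J_{t,k}(z^*)+\lambda KM(1-2q).
$$

Applying Eq. (14) with $v=-\lambda y$ gives

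$$
\langle\mu_t,y\rangle\ge KM(1-2q)-\frac{J_{t,k}-J_{t,k}(z^*)}\lambda . \tag{17}
$$

**Step 4: A sequence that punishes following.** Let $n$ be the least multiple of $4D$ with $n\ge3T/(64K)$. Since $3T/(64K)\ge4D$, we have $n\le3T/(32K)\le T/8$. Let $\chi_1(z),\dots,\chi_D(z)\in\{\pm1\}$ encode the lowest $D$ binary digits of $z$. Every sign pattern occurs among the labels.

Draw the masks and a uniform $k\in\{1,\dots,K\}$. Play $v_k$ for $\Lambda$ rounds. Then play $\lfloor(T-2\Lambda)/(2n)\rfloor\ge T/(4n)$ cycles, followed by zero rewards. All cycles lie in $\mathcal W$, and each has two phases.

- *Outward phase.* For each $i=1,\dots,D$, spend $n/D$ rounds paying $\varepsilon_t\chi_i(z_h)$ in the last $K$ layers, with fresh uniform signs $\varepsilon_t$. The learner's expected reward is zero. If $X_i$ is the sum of the signs in block $i$, the accumulated reward $y$ has the form in Step 3, with $x=\sum_iX_i\chi_i$ and $M=\sum_i|X_i|$.
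- *Return phase.* Play $-y/n$ for $n$ rounds. Before these rounds, the cumulative reward is $\Lambda v_k+\lambda y$ with $\lambda=1,\frac{n-1}n,\dots,\frac1n$.

Hölder's inequality gives $\mathbb E|X_i|\ge(\mathbb EX_i^2)^{3/2}/(\mathbb EX_i^4)^{1/2}\ge\sqrt{n/(3D)}$. Therefore

$$
\omega:=\mathbb EM\ge\sqrt{nD/3}\ge128\rho/K^2 .
$$

In a return round, the learner loses $\langle\mu_t,y\rangle/n$. Use Eq. (17) in the $3n/4$ rounds with $\lambda>1/4$, and use $\langle\mu_t,y\rangle\ge-KM$ in the other $n/4$. The pair $(M,z^*)$ is independent of $k$, the masks and $\Omega_t$. The two error terms in Eq. (17) are nonnegative, so Eqs. (15)–(16) bound their sums. The expected loss over all cycles is thus at least

$$
\frac T{4n}\cdot\frac{K\omega}2-\frac1n\Big(2K\omega\,\frac{T\rho}\Lambda+\frac{8T\rho}K\Big)
\ \ge\ \frac{TK\omega}n\Big(\frac18-\frac1{32}-\frac1{16}\Big)
\ \ge\ \frac{4T\rho}{nK}\ >\ \rho .
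$$

The learner earns at most zero in the first $\Lambda$ rounds. Since $R_T=\Lambda v_k$, the best fixed policy earns zero in total. Some realization of the sequence therefore has regret above $\rho$, a contradiction. ∎

## D Proof of Thm. 4: Exact Simulation

Eq. (8) is preserved by affine isomorphisms, with $\theta$ and $\xi$ transformed dually. On a product of simplices, both the maximization and the Hedge distribution factorize. Independent Gumbel variables on the vertices of each factor then give Eq. (8).

For the converse, assume Eq. (8). We may assume that $\mathcal P=\operatorname{conv}\mathcal X$ has full dimension $d$. For $v\in\mathcal X$, let $\mathcal N_v$ be the cone of all $\theta$ that are maximized at $v$, and let $\mathcal T_v$ be the cone generated by $\mathcal P-v$.

By Fubini's theorem, ties have probability zero for almost every $\theta$. Writing $Z(\theta)=\sum_xe^{\langle\theta,x\rangle}$, we obtain

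$$
\Pr(\theta+\xi\in\mathcal N_v)=e^{\langle\theta,v\rangle}/Z(\theta)\qquad\text{for almost every }\theta. \tag{18}
$$

The right side is positive, so each $\mathcal N_v$ has positive volume and each $v$ is a vertex. This settles $d\le1$, so let $d\ge2$.

**Step 1: A transform identity.** Define

$$
M(y)=\mathbb Ee^{\langle\xi,y\rangle},\qquad
L_v(y)=\int_{\mathcal N_v}e^{\langle\theta,y\rangle}d\theta,\qquad
K(x)=\int\frac{e^{\langle\theta,x\rangle}}{Z(\theta)}\,d\theta .
$$

The last integral is a Mellin transform of the kind studied by Nilsson & Passare (2013). On $\operatorname{int}\mathcal T_v$, the function $L_v$ is finite, positive, smooth and homogeneous of degree $-d$.

Let $x\in\operatorname{int}\mathcal P$. Multiply Eq. (18) by $e^{\langle\theta,x-v\rangle}$ and integrate over $\theta$. Tonelli's theorem gives

$$
K(x)=L_v(x-v)\,M(v-x)\qquad\text{for every }v\in\mathcal X. \tag{19}
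$$

On $\mathcal N_u$ we have $e^{\langle\theta,u\rangle}\le Z(\theta)\le|\mathcal X|e^{\langle\theta,u\rangle}$, so

$$
\frac1{|\mathcal X|}\sum_uL_u(x-u)\le K(x)\le\sum_uL_u(x-u)<\infty. \tag{20}
$$

Hence $M$ is finite on each set $v-\operatorname{int}\mathcal P$. Being convex, it is finite and continuous on $\operatorname{int}(\mathcal P-\mathcal P)$, which contains $0$.

**Step 2: All vertices off a facet are equally far from it.** Let $F$ be a facet with relative interior point $x_0$. Take vertices $u\in F$ and $v\notin F$, and let $x\to x_0$ from inside $\mathcal P$.

The cone $\mathcal N_u$ has interior and contains the outer normal of $F$, which is orthogonal to $x_0-u$. Thus $L_u(x_0-u)=\infty$, and Fatou's lemma with Eq. (20) gives $K(x)\to\infty$. On the other hand, $x_0-v\in\operatorname{int}\mathcal T_v$, so $L_v(x-v)$ stays bounded. By Eq. (19), $M(v-x)\to\infty$.

It follows that $v-x_0$ lies on the boundary of $\mathcal P-\mathcal P$. So some nonzero linear function is maximized over $\mathcal P$ at $v$ and minimized at $x_0$. That function must be an inner normal of $F$, and $v$ is at maximal distance from the hyperplane of $F$. Consequently, there is an affine function $\ell_F$ that equals $0$ on $F$ and $1$ at every other vertex.

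**Step 3: A concavity property along each edge.** Fix adjacent vertices $v,u$, and choose coordinates in which $e=u-v$ is the first basis vector. Write $\theta=(\theta_1,\theta')$ and $y=(y_1,y')$.

The cones $\mathcal N_u$ and $\mathcal N_v$ lie in $\{\theta_1\ge0\}$ and $\{\theta_1\le0\}$, respectively. They share a facet $\{0\}\times C$, where $C$ is a full-dimensional cone in $\mathbb R^{d-1}$. For $t>0$, their slices at $\theta_1=t$ and $\theta_1=-t$ are $tQ_u$ and $tQ_v$, for polyhedra $Q_u,Q_v$ with recession cone $C$.

For $y\in\operatorname{int}\mathcal T_v$, put $I(y')=\int_Ce^{\langle\theta',y'\rangle}d\theta'\in(0,\infty)$. Since $Q_u$ is a polytope plus $C$, and $C$ has interior, there are points $q_1,q_2$ with $q_1+C\subseteq Q_u\subseteq q_2+C$. Integrating slice by slice shows that, for small $\varepsilon>0$, the quantity $\varepsilon^{d-1}L_u(-e+\varepsilon y)$ lies between the two numbers

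$$
\frac{I(y')}{1-\varepsilon y_1-\varepsilon\langle q_i,y'\rangle},\qquad i=1,2.
$$

It therefore tends to $I(y')$. Now apply Eq. (19) to both $u$ and $v$ at $x=v+\varepsilon y$:

$$
\varepsilon M(e-\varepsilon y)=\frac{M(-\varepsilon y)\,L_v(y)}{\varepsilon^{d-1}L_u(-e+\varepsilon y)}\ \longrightarrow\ \frac{L_v(y)}{I(y')}.
$$

The left side is log-convex in $y$, so the limit is too. Its reciprocal $I(y')/L_v(y)$ is positive, homogeneous of degree one, and has convex superlevel sets. Such a function is concave. Moving $y$ along $e$ leaves $y'$ unchanged, so

$$
s\mapsto1/L_v(y+se)\quad\text{is concave near }s=0. \tag{21}
$$

**Step 4: Every vertex lies on exactly $d$ facets.** Keep $y$ fixed, and write

$$
L_v(y+se)=\int_0^\infty e^{-st}f(t)\,dt,\qquad f(t)=e^{-ty_1}\int_{tQ_v}e^{\langle\theta',y'\rangle}d\theta' .
$$

Let $X$ have density proportional to $f$. Differentiating twice at $s=0$, Eq. (21) gives $\mathbb EX^2\ge2(\mathbb EX)^2$.

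Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $f$ is log-concave, and so is $\bar F(t)=\Pr(X>t)$. Since $\bar F(0)=1$, we have $\bar F(s+t)\le\bar F(s)\bar F(t)$. Integrating over $s,t\ge0$ gives the classical inequality $\mathbb EX^2\le2(\mathbb EX)^2$.

Equality must therefore hold. By continuity, $\bar F(s+t)=\bar F(s)\bar F(t)$ everywhere, so $f$ is an exponential function.

Let $q$ maximize $\langle\cdot,y'\rangle$ over $Q_v$, and set

$$
\psi(t)=\int_{t(Q_v-q)}e^{\langle\theta',y'\rangle}d\theta'=f(t)\,e^{t(y_1-\langle q,y'\rangle)}.
$$

This is also an exponential function. It is nondecreasing, because the sets $t(Q_v-q)$ increase with $t$. For $t\ge1$, rescaling gives $\psi(t)\le t^{d-1}\psi(1)$, because $\langle\cdot,y'\rangle\le0$ on $Q_v-q$. So $\psi$ is constant.

The nested closed convex sets $t(Q_v-q)$ have interior and equal integrals, so they coincide. Hence $Q_v=q+C$. In other words, exactly one extreme ray of $\mathcal N_v$ lies outside the facet $\{0\}\times C$.

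Every facet of $\mathcal N_v$ comes from an edge at $v$, so every facet omits exactly one extreme ray. Since $\mathcal N_v$ is pointed, each extreme ray is omitted by some facet, and that facet contains all the other rays. The rays are therefore linearly independent, and there are $d$ of them. They are the outer normals of the facets of $\mathcal P$ through $v$.

**Step 5: The product structure.** The conclusion now follows as in the classification of simple 0/1-polytopes (Kaibel & Wolff, 2000), and we give the short argument for our case.

Fix a vertex $v$ with facets $F_1,\dots,F_d$, and use $x_i=\ell_{F_i}$ as affine coordinates. Then $v=0$, and its neighbors are the basis vectors $e_1,\dots,e_d$. Any other facet $F$ has $\ell_F(0)=1$ and $\ell_F(e_i)\in\{0,1\}$. Thus $\ell_F(x)=1-\sum_{i\in B_F}x_i$ for a nonempty set $B_F$.

By Step 4, the vertex $e_i$ lies on exactly $d$ facets, and $d-1$ of these are coordinate facets. So each $i$ belongs to exactly one $B_F$, and the sets $B_F$ partition the coordinates. We conclude that

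$$
\mathcal P=\Big\{x\ge0:\ \sum_{i\in B_F}x_i\le1\ \text{ for every facet }F\not\ni v\Big\},
$$

which is a product of simplices with vertex set $\mathcal X$. ∎
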